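# A sharp density bound for splitting lacunary far fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Far field splitting for the two-dimensional Helmholtz equation expands a far field in a dictionary of $m\ge2$ Fourier bases, translated to $m$ distinct points. Griesmaier and Sylvester showed that finitely many elements of this dictionary are always linearly independent. We determine how far this extends to infinitely many. If a nontrivial square summable combination vanishes, then the upper Beurling densities of the $m$ index sets add up to at least $1/(m-1)$. This holds at every wave number and needs no assumption on the size or separation of the sources. For each $m$ the constant is attained by a suitable configuration of points. For $m=2$, every pair of index sets whose lower Beurling densities add up to more than one supports an infinite dimensional null space. Below the threshold, splitting is Lipschitz stable for all but countably many wave numbers, and exceptional wave numbers do occur. The proofs rest on a rigidity theorem: below the threshold, every null sequence of at most exponential growth is an exponential polynomial.

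Mathematics subject classifications (MSC2020): 35R30, (30B10, 42A65)

Keywords: Inverse source problem, Helmholtz equation, far field splitting, uncertainty principle, Beurling density

Short title: Splitting lacunary far fields

## 1 Introduction

When several time-harmonic sources radiate at the same time, a distant observer records only the sum of their far fields. Recovering the summands is known as *far field splitting*. In the plane, one expands each summand in a Fourier basis attached to a point $z_j$ near its source. Each of these $m$ bases is complete on its own, so the expansion is far from unique, and any splitting method must restrict the coefficients. The Galerkin scheme of Griesmaier, Hanke, and Sylvester [4] keeps finitely many of them, while Griesmaier and Sylvester [6] treat the union of the bases as a dictionary and look for sparse representations by weighted $\ell^1$ minimization.

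Two uniqueness results underlie the method of [6]. The first, [6, Prop. 4.1], assumes that the coefficients decay so fast that the components are radiated from disjoint balls. The second, [6, Lemma 4.1], is *finite basis injectivity*: no nontrivial finite combination of dictionary elements vanishes. The subsequent paper [7] adds an uncertainty principle modeled on that of Donoho and Stark [3], which gives explicit stability estimates for finite index sets that are small compared to the distances between the sources (see also [5, 8]). As its authors point out, the associated inequality for the sizes of the two supports is vacuous, because one of them is always infinite. These results leave open how sparse a linear relation in the dictionary can actually be.

We answer this question in terms of Beurling densities. In every nontrivial $\ell^2$ relation, the upper densities of the $m$ index sets add up to at least $1/(m-1)$, even if only nonnegative indices are counted. No larger constant is valid for all configurations of $m$ points. For two points, every pair of index sets whose lower densities add up to more than one carries infinitely many independent relations. Index sets of positive density arise, for instance, from symmetry, since a source with $p$-fold rotational symmetry about $z_j$ only excites indices in $p\mathbb Z$. The lower bound applies to arbitrary index sets, periodic or not, and the sources may overlap.

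For $m=2$ the problem has a second interpretation, because far field translation is the propagator of the discrete Schrödinger equation on $\mathbb Z$. Known uniqueness theorems for this equation at two times assume fast decay [9], and observability from subsets of $\mathbb Z$ has been studied over time intervals [20]. Our theorems give the critical density for observations at two instants. They can be regarded as lattice counterparts of the results on Fourier uniqueness pairs of Kulikov, Nazarov, and Sodin [13] (see also [10]), and as a density analog of Tao's additive uncertainty principle [19].

The closest classical result that we know is due to C. Rényi [16]. For a transcendental entire function, the numbers $Z_a(N)$ and $Z_b(N)$ of zeros among the first $N$ Taylor coefficients at two distinct points satisfy $\liminf (Z_a(N)+Z_b(N))/N\le1$. Re-expanding a Taylor series is a triangular operation, whereas far field translation is a two-sided convolution. At special wave numbers it even admits bounded periodic relations well below the threshold. Pólya's method for gap series [14] will show that a given family of index sets below the threshold carries only a finite dimensional space of relations. The main work is to exclude that this space meets $\ell^2$. For this we prove that its elements are exponential polynomials, using limits of translates in the manner of Beurling [1] and a recurrence argument reminiscent of Szegő's theorem on power series with finitely many distinct coefficients [17]. The same classification yields Lipschitz stability outside a countable set of wave numbers.

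Section 2 fixes the notation and provides two preparatory lemmas. Section 3 derives weighted estimates for relations in the dictionary. The lower bound is proved in Section 4, and its sharpness in Section 5. Section 6 treats stability and weighted $\ell^1$ minimization.

## 2 Far field patterns with lacunary Fourier expansions

We identify $\mathbb R^2$ with $\mathbb C$ and write $z\cdot y=\operatorname{Re}(\bar zy)$. At wave number $\kappa>0$, a compactly supported source $f$ has the far field pattern
$$
u^\infty(\zeta)=\int e^{-i\kappa\zeta\cdot y}f(y)\,dy=\sum_{n\in\mathbb Z}a_n\zeta^n,\qquad a_n=(-i)^n\int e^{-in\arg y}J_n(\kappa|y|)f(y)\,dy, \tag{2.1}
$$
where $\zeta\in S^1$. Moving the origin to $z$ multiplies $u^\infty$ by $e^{i\kappa\zeta\cdot z}$ and replaces $a$ by a sequence $T_za$. The operator $T_z$ is unitary on $\ell^2=\ell^2(\mathbb Z)$, and $T_z^*$ is the convolution with the Laurent coefficients of
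$$
\varphi_z(\zeta)=\exp\bigl(-\tfrac{i\kappa}{2}(\bar z\zeta+z/\zeta)\bigr). \tag{2.2}
$$
Throughout, $m\ge2$ and $z_1,\dots,z_m$ are distinct. As in [6], splitting $a$ means solving $Kb=a$, where
$$
Kb=\sum_{j=1}^mT_{z_j}^*b_j,\qquad b=[b_1,\dots,b_m].
$$

The upper and lower *Beurling densities* of $I\subset\mathbb Z$ are
$$
D^+(I)=\lim_{N\to\infty}\max_{k\in\mathbb Z}\frac{|I\cap[k,k+N)|}{N},\qquad D^-(I)=1-D^+(\mathbb Z\setminus I).
$$
For a sequence $a$ we put $d(a)=D^+(\{n\ge0\mid a_n\ne0\})$. If $D^+(I)<\alpha$, then there is $c\ge0$ such that
$$
|I\cap\Delta|\le\alpha|\Delta|+c\qquad\text{for all finite intervals }\Delta\subset\mathbb Z. \tag{2.3}
$$

We use the following theorem of Beurling and Kahane [1, 11]. If $\Gamma\subset S^1$ is an arc of length $|\Gamma|>2\pi D^+(I)$, then
$$
\sum_{n\in I}|f_n|^2\le C\int_\Gamma\Bigl|\sum_{n\in I}f_n\theta^n\Bigr|^2ds(\theta)\qquad\text{for all }(f_n)\in\ell^2(I). \tag{2.4}
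$$
If $|\Gamma|>2\pi\alpha$, one constant serves all $I$ that satisfy (2.3). Otherwise there would be finite sets satisfying (2.3) with unbounded constants. Translating them so that the gaps between them tend to infinity would give a set with $D^+\le\alpha$ that violates (2.4).

The points $z_j$ enter through a geometric condition. We call $\alpha\in[0,\infty)^m$ *subcritical* if there are $\tau_1,\dots,\tau_m\in\mathbb R$ and closed arcs $\Gamma_1,\dots,\Gamma_m\subset S^1$ with
$$
|\Gamma_j|>2\pi\alpha_j,\qquad \tau_j+z_j\cdot\theta<\tau_l+z_l\cdot\theta\quad\text{for }\theta\in\Gamma_j,\ l\ne j. \tag{2.5}
$$
This property persists if the $\alpha_j$ are decreased or slightly increased. Since $|(r+\tau_j)\theta+z_j-z_l|=r+\tau_j+(z_j-z_l)\cdot\theta+O(1/r)$, it implies for all large $r$ the inclusion in open balls
$$
z_j+(r+\tau_j)\Gamma_j\subset B_{r+\tau_l}(z_l),\qquad l\ne j. \tag{2.6}
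$$

**Lemma 2.1.** *If $\alpha_1+\dots+\alpha_m<1/(m-1)$, then $\alpha$ is subcritical.*

*Proof.* We use the dual problem of semi-discrete optimal transport. Choose $\beta_j>(m-1)\alpha_j$ with $\sum_j\beta_j=1$, and let
$$
F(\tau)=\frac1{2\pi}\int_{S^1}\min_l(\tau_l+z_l\cdot\theta)\,ds(\theta)-\sum_j\beta_j\tau_j .
$$
Adding the same constant to all $\tau_j$ does not change $F$. If $\min_j\tau_j=0$, then $F(\tau)\le\max_l|z_l|-\sum_j\beta_j\tau_j$. Hence $F$ has a maximizer.

Two of the functions $\tau_l+z_l\cdot\theta$ agree in at most two points. Therefore $\partial F/\partial\tau_j=|O_j|/(2\pi)-\beta_j$, where $O_j\subset S^1$ is the open set on which the $j$th function is strictly smaller than all others. At the maximizer, $|O_j|=2\pi\beta_j$. The complement of $O_j$ is a union of $m-1$ connected sets, so $O_j$ consists of at most $m-1$ arcs. One of them is longer than $2\pi\alpha_j$ and contains a suitable $\Gamma_j$. □

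We also need (2.4) in the presence of some extra frequencies, which may form long blocks. A set $E\subset\mathbb Z$ is called *$\varepsilon$-thin* if $|E\cap[-t,t]|\le\varepsilon t$ for all $t\ge0$. Following Pólya [14], we remove such frequencies with a differential operator.

**Lemma 2.2.** *Let $\Gamma$ be a closed arc, $0\le\alpha<|\Gamma|/(2\pi)$, $c\ge0$, and $h,\nu>0$. There are $\varepsilon\in(0,1)$ and $C>0$ with the following property. If $I$ satisfies (2.3), $E$ is $\varepsilon$-thin, and $f(x)=\sum_{n\ge0}f_nx^n$ is a polynomial with $f_n=0$ for $n\notin I\cup E$, then*
$$
|f_n|\le Ce^{\nu n}M,\qquad M=\max\{|f(\theta e^s)|\mid\theta\in\Gamma,\ s\in\mathbb C,\ |s|\le h\}.
$$

*Proof.* We may assume that $E$ is a finite set of positive integers. Fix $n$ and let
$$
G(s)=\prod_{k\in E\setminus\{n\}}(1-s^2/k^2)=\sum_lg_ls^l .
$$
The $j$th element of $E$ is at least $j/\varepsilon$, so $\sum_l|g_l|r^l\le\prod_{j\ge1}(1+\varepsilon^2r^2/j^2)\le e^{\pi\varepsilon r}$. Taking $r=l/(\pi\varepsilon)$ gives $l!\,|g_l|\le(e\pi\varepsilon)^l$. If $e\pi\varepsilon\le h/2$, Cauchy's estimates show that
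$$
\Bigl|\sum_kf_kG(k)\theta^k\Bigr|=\Bigl|\sum_lg_l\,\partial_s^lf(\theta e^s)\big|_{s=0}\Bigr|\le2M,\qquad\theta\in\Gamma .
$$
The frequencies on the left lie in $I\cup\{n\}$, which satisfies (2.3) with $c+1$. Thus (2.4) gives $|f_nG(n)|\le CM$.

It remains to bound $|G(n)|$ from below for $n\ge1$. Since $\sum_{k\in E,\,k\ge2n}k^{-2}\le\varepsilon/n$, the factors with $k\ge2n$ contribute at least $e^{-2\varepsilon n}$. There are $p\le2\varepsilon n$ other factors. Each has modulus at least $|k-n|/(2n)$, and the $j$th smallest of the distances $|k-n|$ is at least $j/2$. Their product therefore has modulus at least
$$
\frac{p!}{(4n)^p}\ge\Bigl(\frac{p}{4en}\Bigr)^p\ge\Bigl(\frac{\varepsilon}{2e}\Bigr)^{2\varepsilon n}.
$$
Hence $|G(n)|\ge e^{-\nu n}$ if $\varepsilon$ is small enough. □

## 3 Weighted estimates for the null space of $K$

For $w=[w_1,\dots,w_m]$ and $\Lambda\ge1$ we write
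$$
|w(n)|=\max_j|w_{j,n}|,\qquad\|w\|_\Lambda=\sup_{n\in\mathbb Z}\Lambda^{-|n|}|w(n)|,\qquad(\sigma w)(n)=w(n+1).
$$
The Laurent coefficients of (2.2) decay faster than any exponential. Thus $Kw$ is defined whenever $\|w\|_\Lambda<\infty$ for some $\Lambda$. We denote by $\mathcal N$ the space of all such $w$ with $Kw=0$. It is invariant under $\sigma^{\pm1}$.

A *pattern* is a set $P\subset\{1,\dots,m\}\times\mathbb Z$, with rows $P_j\subset\mathbb Z$. The pattern $\sigma P$ has the rows $P_j-1$. We say that $w$ *conforms* to $P$ at $n$ if $w_{j,n}=0$ whenever $(j,n)\notin P$. The space of all $w\in\mathcal N$ that conform to $P$ everywhere is denoted by $V(P)$, so $V(\sigma P)=\sigma V(P)$. Finally, $\mathcal P(\alpha,c)$ is the set of patterns whose $j$th row satisfies (2.3) with $\alpha_j$ and $c$, for each $j$. It is shift invariant, and compact in the product topology.

The next estimate is the only place in Sections 3 and 4 where the particular form of $K$ matters. Its essential feature is that the error term starts at $(1+\gamma)N$, although nothing is assumed beyond $N$.

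**Proposition 3.1.** *Let $\alpha$ be subcritical, $c\ge0$, and $B\ge1$. There are $\gamma\in(0,1)$, $n_0\in\mathbb N$, and $A\ge1$ with the following property. If $N\ge1/\gamma$ is an integer and $w\in\mathcal N$ conforms to some $P\in\mathcal P(\alpha,c)$ on $(-N,N)$ outside a $\gamma$-thin set, then*
$$
|w(n)|\le A\frac{|n|!}{B^{|n|}}\Bigl(|w|_0+\sum_{|k|>(1+\gamma)N}\frac{A^{|k|}}{|k|!}|w(k)|\Bigr),\qquad n\in\mathbb Z, \tag{3.1}
$$
*where $|w|_0^2=\sum_j\sum_{|k|\le n_0}|w_{j,k}|^2$.*

*Proof.* Define $U_n$ by $\exp(x/\zeta+y\zeta)=\sum_nU_n(x,y)\zeta^{-n}$. Multiplying the two exponential series shows that
$$
|U_n(x,y)|\le e^{|xy|}\max\{|x|,|y|\}^{|n|}/|n|!\,. \tag{3.2}
$$
With $\xi_j=i\kappa z_j/2$ we have $\varphi_{z_j}(\zeta)=\exp(-\xi_j/\zeta+\bar\xi_j\zeta)$. We convolve the identity $Kw=0$ with the Laurent coefficients of $e^{x/\zeta}/\varphi_{z_j}(\zeta)$, or of $e^{-\bar x\zeta}/\varphi_{z_j}(\zeta)$, and take the entry with index zero. For every $x\in\mathbb C$ this gives
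$$
\begin{aligned}
\sum_{n\ge0}w_{j,n}\frac{x^n}{n!}&=-\sum_{l\ne j}\sum_{n\in\mathbb Z}w_{l,n}\,U_n(x+\xi_j-\xi_l,\ \bar\xi_l-\bar\xi_j),\\
\sum_{n\ge0}w_{j,-n}\frac{(-\bar x)^n}{n!}&=-\sum_{l\ne j}\sum_{n\in\mathbb Z}w_{l,n}\,U_n(\xi_j-\xi_l,\ \bar\xi_l-\bar\xi_j-\bar x).
\end{aligned} \tag{3.3}
$$

Let $\rho_j=\kappa(r+\tau_j)/2$, with $r$ so large that (2.6) holds and $\rho_l>\max\{B,|\xi_j-\xi_l|\}$ for all $j,l$. By compactness there are $\lambda\in(0,1)$ and $h>0$ such that
$$
\max\{B,\ |\xi_j-\xi_l|,\ |x+\xi_j-\xi_l|\}\le\lambda\rho_l\qquad\text{for }x=i\rho_j\theta e^s,\ \theta\in\Gamma_j,\ |s|\le h,\ l\ne j .
$$
Let $e^\nu=\lambda^{-1/4}$. Choose $\varepsilon$ so that Lemma 2.2 applies to all arcs $\Gamma_j$ and their complex conjugates, and put $\gamma=\varepsilon/5$ and $N'=(1+\gamma)N$. The set $\{N\le|n|\le N'\}$ has at most $4\gamma N$ elements, so it is $4\gamma$-thin. Hence $w$ conforms to $P$ on $[-N',N']$ outside an $\varepsilon$-thin set.

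Write
$$
S_t=\sum_{l,n}|w_{l,n}|\frac{(t\rho_l)^{|n|}}{|n|!},\qquad S'=\sum_l\sum_{|n|>N'}|w_{l,n}|\frac{(e^h\rho_l)^{|n|}}{|n|!}.
$$
These sums are finite. For $x=i\rho_j\theta e^s$ as above, (3.2) bounds the right hand sides of (3.3) by $CS_\lambda$. Truncating the left hand sides at degree $N'$ changes them by at most $S'$. Lemma 2.2, applied with $\Gamma_j$ to the first and with $\overline{\Gamma_j}$ to the second truncated series, yields
$$
|w_{j,n}|\rho_j^{|n|}/|n|!\le C\lambda^{-|n|/4}(S_\lambda+S'),\qquad|n|\le N'.
$$
We multiply by $\lambda^{|n|/2}$, sum, and bound the terms with $|n|>N'$ by $S'$. This gives $S_{\sqrt\lambda}\le C_1(S_\lambda+S')$. Choose $n_0$ with $C_1\lambda^{n_0/2}\le1/2$. Then $C_1S_\lambda\le\frac12S_{\sqrt\lambda}+C|w|_0$, and so $S_{\sqrt\lambda}\le C(|w|_0+S')$. Since $\sqrt\lambda\rho_j\ge B$, this proves (3.1). □

Given a class $\mathcal P=\mathcal P(\alpha,c)$ with $\alpha$ subcritical, we fix constants as follows. First we apply Proposition 3.1 with $B=1$ and call the resulting constant $A_1$. We may assume that $A_1\ge\max_j|\xi_j|$. Then we apply it with $B=2A_1$ and obtain $A$. Decreasing $\gamma$ and increasing $n_0$ if necessary, we use the same $\gamma$ and $n_0$ in both estimates.

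We will use the elementary inequality
$$
\sum_{k\ge t}x^k/k!\le t^{-t}e^{xt},\qquad t\ge1,\ x\ge0. \tag{3.4}
$$
Under the hypotheses of Proposition 3.1 it gives, with $C_\Lambda=2e^{2A\Lambda}$,
$$
|w(n)|\le A\frac{|n|!}{B^{|n|}}\bigl(|w|_0+\omega_\Lambda(N)\|w\|_\Lambda\bigr),\qquad\omega_\Lambda(N)=C_\Lambda^NN^{-(1+\gamma)N}. \tag{3.5}
$$
Note that $N!\,\omega_\Lambda(N)$ decays faster than any exponential. Applying (3.5) for $|n|\le n_0+1$, we find $\Lambda_0\ge1$, independent of $\Lambda$, such that
$$
|\sigma^{\pm1}w|_0\le\Lambda_0\bigl(|w|_0+\omega_\Lambda(N)\|w\|_\Lambda\bigr). \tag{3.6}
$$
If $P\in\mathcal P$ and $a\in V(P)$, we may let $N\to\infty$ and iterate. This yields
$$
\Lambda_0^{-|n|}|a|_0\le|\sigma^na|_0\le\Lambda_0^{|n|}|a|_0,\qquad\|a\|_{\Lambda_0}\le|a|_0 . \tag{3.7}
$$
In particular $|\cdot|_0$ is a Euclidean norm on $V(P)$, and $V(P)$ is finite dimensional. The orthogonal projection of $\mathcal N$ onto $V(P)$ with respect to the seminorm $|\cdot|_0$ is therefore well defined, and it is continuous under pointwise convergence. All projections below are of this kind.

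**Lemma 3.2.** *Suppose that $w^i\in\mathcal N$ conforms to $P\in\mathcal P$ on $(-L_i,L_i)$, where $L_i\to\infty$, and that $|w^i(n)|\le CB^{-|n|}|n|!$ for all $i$ and $n$. (The latter holds if $\|w^i\|_\Lambda$ is bounded.) Then a subsequence converges pointwise to an element of $V(P)$.*

*Proof.* Let $w$ be a pointwise limit of a subsequence. It conforms to $P$ everywhere. Fix $x\in\mathbb Z$ and apply (3.1), in the version with the constant $A_1$, to $\sigma^xw^i$ with $N=L_i-|x|$. Since $B=2A_1$, the terms of the series in (3.1) are bounded by $C_x(1+|k|)^{|x|}2^{-|k|}$. In the limit we obtain $|w(x+n)|\le A_1|n|!\,|\sigma^xw|_0$. Hence $|\sigma^{x\pm1}w|_0\le C|\sigma^xw|_0$ for all $x$, and $w$ grows at most exponentially. By (3.2), a bound of the same form dominates the series that define $Kw^i$, so $Kw=0$. □

**Lemma 3.3.** *Let $\Lambda\ge\Lambda_0$, and let $k,N$ be integers with $1/\gamma\le k\le N$. If $w\in\mathcal N$ conforms to a pattern in $\mathcal P$ on $(-N,N)$, then*
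$$
|w(\pm N)|\le Ak^k\Lambda_0^N|w|_0+Ae^{C_\Lambda k}k^{-\gamma k}\Lambda^N\|w\|_\Lambda .
$$

*Proof.* For $0\le x\le N-k$, the sequence $\sigma^xw$ satisfies the hypotheses of Proposition 3.1 with $N-x$ in place of $N$, and $\|\sigma^xw\|_\Lambda\le\Lambda^x\|w\|_\Lambda$. Iterating (3.6) gives
$$
|\sigma^{N-k}w|_0\le\Lambda_0^{N-k}|w|_0+\Lambda^{N-k}\|w\|_\Lambda\sum_{l>k}\omega_\Lambda(l).
$$
Now apply (3.5) to $\sigma^{N-k}w$ at $n=k$, and note that $\sum_{l\ge k}\omega_\Lambda(l)\le k^{-(1+\gamma)k}e^{C_\Lambda k}$ by (3.4). The argument for $-N$ is the same. □

## 4 A lower bound for the density of null sequences

**Theorem 4.1.** *Let $\kappa>0$, and let $z_1,\dots,z_m$ be distinct.*

*(a) Suppose that $b\in\mathcal N$ and that $(d(b_1),\dots,d(b_m))$ is subcritical. Then there are $q\ge1$ and a $q$-periodic pattern $Q$ with subcritical row densities such that $b\in V(Q)$. The space $V(Q)$ is finite dimensional and invariant under $\sigma^q$, so each $b_j$ is an exponential polynomial.*

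*(b) If $b\in\ell^2\times\dots\times\ell^2$, $b\ne0$, and $Kb=0$, then $(d(b_1),\dots,d(b_m))$ is not subcritical. In particular,*
$$
d(b_1)+\dots+d(b_m)\ge\frac1{m-1}. \tag{4.1}
$$

The proof uses three lemmas. The first finds periodic structure in a limit of translates of the support of $b$. The other two serve to transfer this structure back to $b$. As before, $\mathcal P=\mathcal P(\alpha,c)$ with $\alpha$ subcritical.

**Lemma 4.2.** *Every nonempty closed set $X\subset\mathcal P$ with $\sigma X=X$ contains a pattern $P$ such that $\sigma^qV(P)=V(P)$ for some $q\ge1$.*

*Proof.* Let
$$
g_j(P)=\max\{|a_{j,0}|\mid a\in V(P),\ |a|_0\le1\}.
$$
By (3.7) and Lemma 3.2, $g_j$ is upper semicontinuous. The Borel sets $\Omega_\delta=\{P\in X\mid0<g_j(P)\le\delta\text{ for some }j\}$ decrease to the empty set as $\delta\to0$. Let $\mu$ be a shift invariant probability measure on $X$, and fix $\delta$ with $\mu(\Omega_\delta)<\gamma/8$.

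By the maximal ergodic inequality for $\sigma$ and $\sigma^{-1}$, the patterns $P$ that satisfy
$$
|\{0\le n<t\mid\sigma^{\pm n}P\in\Omega_\delta\}|\le\gamma t/4\qquad\text{for all integers }t\ge1\text{ and both signs}
$$
have measure at least $1-8\mu(\Omega_\delta)/\gamma>0$. For each of them the set $E=\{n\mid\sigma^nP\in\Omega_\delta\}$ is $\gamma$-thin. By Poincaré's recurrence theorem we can choose such a $P$ together with integers $q_i\ge1$ for which $P^i:=\sigma^{q_i}P\to P$.

Put $V=V(P)$ and $V_i=V(P^i)=\sigma^{q_i}V$, and let $\Pi$ be the projection onto $V$. We show that $V_i=V$ for large $i$. Define
$$
\mathcal D_i=\{v-\Pi v\mid v\in V_i,\ |v|_0\le1\},\qquad h_i(n)=\max_{w\in\mathcal D_i}|w(n)| .
$$
By (3.7), $\|w\|_{\Lambda_0}\le2$ on $\mathcal D_i$, and by Lemma 3.2, $h_i(n)\to0$ for each $n$. Thus, for large $i$, we have $|v|_0\le2|\Pi v|_0$ on $V_i$. As $\dim V_i=\dim V$, the map $\Pi:V_i\to V$ is then bijective. Moreover,
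$$
N_i:=\inf\{|n|\mid h_i(n)>\tfrac\delta2\Lambda_0^{-|n|}\}\in\mathbb N_0\cup\{\infty\}
$$
tends to infinity.

We claim that every $w\in\mathcal D_i$ conforms to $P^i$ on $(-N_i,N_i)\setminus E$. Let $n$ lie in this set, and let $(j,n)\notin P^i$. Every $a\in V$ equals $\Pi v$ for some $v\in V_i$, and $v_{j,n}=0$. Hence
$$
|a_{j,n}|\le h_i(n)|v|_0\le\delta\Lambda_0^{-|n|}|a|_0\le\delta|\sigma^na|_0 .
$$
This means that $g_j(\sigma^nP)\le\delta$. Since $n\notin E$, it follows that $g_j(\sigma^nP)=0$. So all elements of $V$, as well as those of $V_i$, vanish at $(j,n)$, which proves the claim.

Write $\omega_i=\omega_{\Lambda_0}(N_i)$, with $\omega_i=0$ if $N_i=\infty$. By the claim and (3.5),
$$
|w(n)|\le AB^{-|n|}|n|!\,(|w|_0+2\omega_i),\qquad w\in\mathcal D_i . \tag{4.2}
$$
Suppose that, for infinitely many $i$, there is $w^i\in\mathcal D_i$ with $|w^i|_0>\omega_i$. The sequence $w^i$ conforms to $P$ wherever $P^i$ and $P$ agree. By (4.2), Lemma 3.2 applies to $w^i/|w^i|_0$. It produces $u\in V$ with $|u|_0=1$ and $\Pi u=0$, which is impossible.

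Hence, for large $i$, (4.2) gives $h_i(n)\le3A|n|!\,\omega_i$. If $N_i$ is finite and large, this contradicts the definition of $N_i$, because $N!\,\omega_{\Lambda_0}(N)$ decays faster than any exponential. Therefore $N_i=\infty$ and $h_i=0$ for large $i$, that is, $V_i=V$. □

For fixed $q$, a *progression* is a pattern of the form $\{j\}\times(s+q\mathbb Z)$.

**Lemma 4.3.** *Let $V\subset\mathcal N$ be finite dimensional with $\sigma^qV=V$, and assume that no quotient of two distinct eigenvalues of $M=\sigma^q|_V$ is a root of unity. For every $\eta>0$ there is $L\in\mathbb N$ with the following property. If $a\in V$ vanishes at more than $\eta L$ points of a progression $R$ within an interval of $L$ integers, then $a$ vanishes on $R$.*

*Proof.* We may assume that $V\neq\{0\}$. By Szemerédi's theorem [18], for large $L$ every set of more than $\eta L$ among $L$ consecutive integers contains an arithmetic progression of length $\dim V+1$. Thus there are $(j,n)\in R$ and $s\ge1$ such that $(M^{st}a)_{j,n}=0$ for $0\le t\le\dim V$. By the Cayley–Hamilton theorem, $(p(M^s)a)_{j,n}=0$ for all polynomials $p$. The function $x\mapsto x^s$ is injective on the spectrum of $M$ and has no critical point there. Hence $M$ and $M^{-1}$ are polynomials in $M^s$, and $(M^ka)_{j,n}=0$ for all $k\in\mathbb Z$. □

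The third lemma turns a qualitative approximation near $n=0$ into a superexponential one on a long interval.

**Lemma 4.4.** *Let $Q\in\mathcal P$, let $\Pi$ be the projection onto $V(Q)$, and let $N_i\to\infty$ be integers. Let $W_i$ be subspaces with $V(Q)\subset W_i\subset\mathcal N$ whose elements conform to a pattern in $\mathcal P$ on $(-N_i,N_i)$. Assume that*
$$
\varepsilon_i(\Lambda):=\sup\{|u-\Pi u|_0\mid u\in W_i,\ \|u\|_\Lambda\le1\}\to0\qquad\text{for every }\Lambda\ge1. \tag{4.3}
$$
*Then, for all $\Lambda,H\ge1$ and all sufficiently large $i$,*
$$
|(u-\Pi u)(n)|\le H^{-N_i}\|u\|_\Lambda,\qquad u\in W_i,\ |n|\le N_i .
$$

*Proof.* We may assume that $\Lambda\ge\Lambda_0$ and $\|u\|_\Lambda\le1$. Then $w=u-\Pi u\in W_i$ satisfies $\Pi w=0$, and $\|w\|_\Lambda\le C_1$ by (3.7), with $C_1$ independent of $u$ and $i$. Choose $t>0$ with $e^{\gamma t}>H\Lambda$, and then $\Lambda'>e^t\Lambda_0\Lambda H$. By (4.3), $|w|_0\le\varepsilon_i(\Lambda')\|w\|_{\Lambda'}$.

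Fix an integer $k\ge1/\gamma$ with $Ae^{C_{\Lambda'}k}k^{-\gamma k}\le1/4$. Lemma 3.3 for $k\le|n|\le N_i$, and (3.5) for $|n|<k$, give
$$
(\Lambda')^{-|n|}|w(n)|\le\Bigl(Ak^k\bigl(\varepsilon_i(\Lambda')+\omega_{\Lambda'}(N_i)\bigr)+\tfrac14\Bigr)\|w\|_{\Lambda'},\qquad|n|\le N_i .
$$
For large $i$ the factor on the right is at most $1/2$. The supremum that defines $\|w\|_{\Lambda'}$ may then be restricted to $|n|>N_i$, and we obtain
$$
|w|_0\le\|w\|_{\Lambda'}\le C_1(\Lambda/\Lambda')^{N_i}. \tag{4.4}
$$

Now let $k_i$ be the largest integer with $k_i^{k_i}\le e^{tN_i}$. Then $k_i=o(N_i)$ and $k_i\log k_i=(t+o(1))N_i$. For $k_i\le|n|\le N_i$, Lemma 3.3 with $k=k_i$ and (4.4) give
$$
|w(n)|\le AC_1(e^t\Lambda_0\Lambda/\Lambda')^{N_i}+AC_1e^{-(\gamma t+o(1))N_i}\Lambda^{N_i}.
$$
For $|n|<k_i$, (3.5) gives $|w(n)|\le AC_1e^{tN_i}\bigl((\Lambda/\Lambda')^{N_i}+\omega_\Lambda(N_i)\bigr)$. By the choice of $t$ and $\Lambda'$, both bounds are $o(H^{-N_i})$. □

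*Proof of Theorem 4.1.* (a) Let $P^0=\{(j,n)\mid n\ge0,\ b_{j,n}\ne0\}$. Choose a subcritical $\alpha$, numbers $d(b_j)<\alpha_j'<\alpha_j$, and $c$ with $P^0\in\mathcal P(\alpha',c)$. Apply Lemma 4.2, in the class $\mathcal P(\alpha',c)$, to the set of limit points of $\sigma^nP^0$ as $n\to+\infty$. We obtain $n_i\to\infty$, a pattern $P$, and $q\ge1$ with
$$
P^i:=\sigma^{n_i}P^0\to P,\qquad\sigma^qV=V,\qquad V:=V(P).
$$
After replacing $q$ by a multiple, $V$ satisfies the hypothesis of Lemma 4.3. The union $Q^0$ of the supports of all elements of $V$ is a $q$-periodic subset of $P$, and $V=V(Q^0)$.

Fix $\eta>0$ with $\alpha_j'+q\eta\le\alpha_j$ for all $j$, and take $L$ from Lemma 4.3. From now on, the constants and projections of Section 3 refer to the class $\mathcal P=\mathcal P(\alpha,c+L)$.

For a $q$-periodic pattern $Q\subset Q^0$, let $W_i(Q)$ be the space of all $u\in\mathcal N$ that conform to $P^i\cup Q$ at every $n\ge-n_i$. It contains $V(Q)$ and $\sigma^{n_i}b$. Call $Q$ *attracting* if (4.3) holds along some subsequence for $W_i=W_i(Q)$ and the projection onto $V(Q)$. By Lemma 3.2, $Q^0$ is attracting. We fix a minimal attracting $Q$, possibly empty, and pass to the corresponding subsequence. Let $\Pi$ be the projection onto $V(Q)$.

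Let $N_i$ be the largest integer $N\le n_i$ with the following property: for every progression $R\subset Q$, every interval of $L$ integers in $(-N,N)$ carries at most $\eta L$ points of $R\setminus P^i$. Since $P^i\to P\supset Q$, we have $N_i\to\infty$. Cutting an interval into blocks of length $L$ and a remainder shows that the part of $P^i\cup Q$ over $(-N_i,N_i)$ belongs to $\mathcal P$. Thus Lemma 4.4 applies to $W_i(Q)$.

We claim that $N_i=n_i$ for all large $i$. Otherwise, along a subsequence, there are a fixed progression $R\subset Q$ and sets $F_i\subset R\setminus P^i$ of more than $\eta L$ points, each lying over an interval of $L$ integers in $[-N_i,N_i]$. By Lemma 4.3, $\max_{F_i}|a|$ is a norm on the quotient $V(Q)/V(Q\setminus R)$. Up to shifts by $qk$ with $|k|\le N_i$, there are only finitely many sets $F_i$, and $\sigma^q$ acts invertibly on this finite dimensional quotient. Hence there is $C_2\ge1$ such that, with distances measured by $|\cdot|_0$,
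$$
\operatorname{dist}(a,V(Q\setminus R))\le C_2^{N_i}\max_{F_i}|a|,\qquad a\in V(Q). \tag{4.5}
$$
Let $u\in W_i(Q\setminus R)\subset W_i(Q)$ with $\|u\|_\Lambda\le1$. Then $u$ vanishes on $F_i$. Lemma 4.4 with $H=2C_2$ gives $\max_{F_i}|\Pi u|\le(2C_2)^{-N_i}$ for large $i$, so by (4.5),
$$
\operatorname{dist}(u,V(Q\setminus R))\le\varepsilon_i(\Lambda)+2^{-N_i}\to0 .
$$
Thus $Q\setminus R$ is attracting. This contradicts the minimality of $Q$ and proves the claim.

We pass to a subsequence on which $n_i$ is constant modulo $q$, so that $Q'=\sigma^{-n_i}Q$ does not depend on $i$. Its row densities are at most $\alpha_j'$, and hence subcritical. Choose $\Lambda$ with $\|b\|_\Lambda<\infty$, and apply Lemma 4.4 to $u=\sigma^{n_i}b$ with $H=2\Lambda$. Since $\|u\|_\Lambda\le\Lambda^{n_i}\|b\|_\Lambda$, we obtain $a^i\in V(Q')$ with
$$
|b(n)-a^i(n)|\le2^{-n_i}\|b\|_\Lambda,\qquad0\le n\le2n_i .
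$$
The restrictions of the elements of $V(Q')$ to $n\ge0$ form a finite dimensional space, which is closed under pointwise convergence. So there is $a\in V(Q')$ such that $w=b-a\in\mathcal N$ vanishes for $n\ge0$.

It remains to see that $w=0$. For large $N$, the sequence $\sigma^{N-1}w$ vanishes on $(-N,N)$. With $\Lambda$ chosen so that $\|w\|_\Lambda<\infty$, (3.5) at $n=-N$ gives
$$
|w(-1)|\le AN!\,\omega_\Lambda(N)\Lambda^N\|w\|_\Lambda\to0 .
$$
Thus $w(-1)=0$, and $w=0$ by induction. This proves (a), with $Q'$ as the periodic pattern.

(b) Suppose that the densities are subcritical. By (a), the shifts $\sigma^{kq}b$, $k\in\mathbb Z$, span a nonzero finite dimensional subspace of $\ell^2\times\dots\times\ell^2$. It contains an eigenvector of $\sigma^q$. This is impossible, because a bilateral shift has no eigenvectors in $\ell^2$. Lemma 2.1 now gives (4.1). □

Since $d$ is subadditive, we obtain uniqueness for the splitting problem with no information on the radii of the sources.

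**Corollary 4.5.** *If $\sum_jD^+(I_j)<1/(m-1)$, then $K$ is injective on $\ell^2(I_1)\times\dots\times\ell^2(I_m)$. If no index sets are prescribed, then each $a\in\ell^2$ has at most one representation $a=Kb$ with $b_j\in\ell^2$ and $\sum_jd(b_j)<1/(2(m-1))$.*

## 5 Sharpness of the lower bound

**Example 5.1.** Let $z_1=0$ and $z_{k+2}=re^{2\pi ik/(m-1)}$ for $k=0,\dots,m-2$, where $r>0$. For $j\ge2$ let $b_j$ be the unit sequence at $n=0$, which represents a monopole at $z_j$. Put $b_1=-\sum_{j\ge2}T_{z_j}^*b_j$. Then $Kb=0$, and by (2.1),
$$
b_{1,n}=\begin{cases}-(m-1)(-i)^nJ_n(\kappa r),&n\in(m-1)\mathbb Z,\\0,&\text{otherwise.}\end{cases}
$$
So equality holds in (4.1), for every $m\ge2$ and every $\kappa$.

Write $b_1=b_1'+b_1''$ according to the parity of $n/(m-1)$. Then $[b_1',b_2,\dots,b_m]$ and $[-b_1'',0,\dots,0]$ are different splittings of the same far field, both of total density $1/(2(m-1))$. Every component is radiated by finitely many point sources. Hence neither constant in Corollary 4.5 can be increased, even for compactly supported sources. ◇

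For two points, uniqueness fails above the threshold for all index sets. The construction treats two interpolation problems as a perturbation of a decoupled pair, an idea that is also used in [13].

**Theorem 5.2.** *Let $m=2$, $z_1\ne z_2$, and $\kappa>0$. If $D^-(I_1)+D^-(I_2)>1$, then the null space of $K$ in $\ell^2(I_1)\times\ell^2(I_2)$ contains an infinite dimensional subspace in which both components represent far fields of compactly supported sources.*

*Proof.* The complements $Z_j=\mathbb Z\setminus I_j$ satisfy $D^+(Z_1)+D^+(Z_2)<1$. By Lemma 2.1 and (2.6), there are closed arcs with $|\Gamma_j|>2\pi D^+(Z_j)$ and radii $r_j=r+\tau_j$ such that $Y_j=z_j+r_j\Gamma_j$ lies in $B_{r_l}(z_l)$ for $l\ne j$. In particular $Y_1\cap Y_2=\emptyset$. Avoiding countably many values of $r$, we may assume that $J_n(\kappa r_j)\ne0$ for all $n$ and $j$.

For $g=(g_1,g_2)\in L^2(\Gamma_1)\times L^2(\Gamma_2)$, let $a$ be the sequence of Fourier coefficients of
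$$
u^\infty(\zeta)=\sum_{j=1}^2\int_{\Gamma_j}e^{-i\kappa\zeta\cdot(z_j+r_j\theta)}g_j(\theta)\,ds(\theta).
$$
This is the far field of a single layer on $Y_1\cup Y_2$. If $a=0$, then by Rellich's lemma the single layer potential vanishes on the connected complement of $Y_1\cup Y_2$. It then vanishes almost everywhere, so $g=0$. Thus $g\mapsto a$ is injective.

By (2.1),
$$
\frac{(T_{z_j}a)_n}{(-i)^nJ_n(\kappa r_j)}=\int_{\Gamma_j}\theta^{-n}g_j(\theta)\,ds(\theta)+O\bigl(\lambda^{|n|}\|g_l\|_{L^2(\Gamma_l)}\bigr),\qquad l\ne j,
$$
for some $\lambda<1$. Here we used that $Y_l$ is a compact subset of $B_{r_j}(z_j)$, and that $|J_n(x)|\le(x/2)^{|n|}/|n|!$ for $x\ge0$, with asymptotic equality as $|n|\to\infty$ for fixed $x>0$.

Restricted to $n\in Z_j$, the left hand sides define an operator $G:L^2(\Gamma_1)\times L^2(\Gamma_2)\to\ell^2(Z_1)\times\ell^2(Z_2)$. The integrals on the right define an operator $G_0$, and $G-G_0$ is compact. By (2.4), $G_0$ is onto. It remains onto when the arcs are slightly shortened, so its null space is infinite dimensional. A compact perturbation of a semi-Fredholm operator is semi-Fredholm with the same index [12, Thm. IV.5.26]. Hence the null space of $G$ is infinite dimensional as well. For each $g$ in it, $b=[T_{z_1}a,-T_{z_2}a]$ lies in $\ell^2(I_1)\times\ell^2(I_2)$ and satisfies $Kb=0$. □

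## 6 Stable splitting below the threshold

Injectivity on an infinite dimensional space does not in general imply stability. Here it does, apart from exceptional wave numbers.

**Theorem 6.1.** *There is an at most countable set $\mathcal R\subset(0,\infty)$, depending only on $z_1,\dots,z_m$, with the following property. For $\kappa\notin\mathcal R$, subcritical $\alpha$, $c\ge0$, and $1\le p<\infty$, there is $C>0$ such that*
$$
\|b\|_{\ell^p}\le C\|Kb\|_{\ell^p} \tag{6.1}
$$
*for all $b\in\ell^p\times\dots\times\ell^p$ whose support belongs to $\mathcal P(\alpha,c)$. This applies in particular whenever $\sum_j\alpha_j<1/(m-1)$.*

We define $\mathcal R$ as the set of all $\kappa>0$ for which $V(Q)\ne\{0\}$ for some periodic pattern $Q$ with subcritical row densities.

**Lemma 6.2.** *The set $\mathcal R$ is at most countable.*

*Proof.* It suffices to consider one nonempty $q$-periodic pattern $Q$. Let its $j$th row contain $q_j$ residue classes, and take $\tau_j,\Gamma_j$ from (2.5) with $\alpha_j=q_j/q$. The arcs are disjoint, so $\sum_jq_j<q$.

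If $V(Q)\ne\{0\}$, this finite dimensional space contains $b\ne0$ with $\sigma^qb=\zeta^{-q}b$ for some $\zeta\in\mathbb C^*=\mathbb C\setminus\{0\}$. Then $v_{j,n}=\zeta^nb_{j,n}$ is $q$-periodic and supported in $Q$. With $\zeta_k=\zeta e^{2\pi ik/q}$ we have
$$
b_{j,n}=\sum_{k=0}^{q-1}\beta_{j,k}\zeta_k^{-n},\qquad\beta_{j,k}=\frac1q\sum_{n=0}^{q-1}v_{j,n}e^{2\pi ikn/q},
$$
and $Kb=0$ becomes
$$
\sum_{j=1}^m\varphi_{z_j}(\zeta_k)\beta_{j,k}=0,\qquad k=0,\dots,q-1. \tag{6.2}
$$
We regard (6.2) as a linear system for the $\sum_jq_j$ free entries of $v$, and we allow complex $\kappa$ in (2.2). The set $\mathcal Z$ of all $(\kappa,\zeta)\in\mathbb C^*\times\mathbb C^*$ for which it has a nonzero solution is defined by the vanishing of minors, so it is an analytic set.

From (2.2) we compute
$$
\log|\varphi_z(\zeta_k)|=-z\cdot\tfrac i2(\kappa\zeta_k-\bar\kappa/\bar\zeta_k)=-s\,z\cdot\theta_k,\qquad s=\tfrac12\bigl|\kappa|\zeta|-\bar\kappa/|\zeta|\bigr|,
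$$
where $\theta_k=\theta_0e^{2\pi ik/q}$ for some $\theta_0\in S^1$. The arc $\Gamma_j$ contains $q_j$ consecutive points $\theta_k$. Since Vandermonde matrices with distinct nodes are invertible, the corresponding values $\beta_{j,k}$ control all of them. That is, if $q_j\geq1$, then $\max_k|\beta_{j,k}|\le C\max_{\theta_k\in\Gamma_j}|\beta_{j,k}|$, with $C$ depending only on $Q$.

Let $M_j=e^{s\tau_j}\max_k|\beta_{j,k}|$, and let $g>0$ be the minimum of $\tau_l+z_l\cdot\theta-\tau_j-z_j\cdot\theta$ over $\theta\in\Gamma_j$ and $l\ne j$. Then (6.2) yields
$$
M_j\le Ce^{-gs}\sum_lM_l,\qquad j=1,\dots,m .
$$
Consequently $s$ is bounded on $\mathcal Z$. Since $2s\ge|\kappa|\,\bigl||\zeta|-1/|\zeta|\bigr|$, the projection $\mathcal Z\to\mathbb C^*$, $(\kappa,\zeta)\mapsto\kappa$, is proper. By Remmert's theorem [15], the image of an analytic set under a proper holomorphic map is analytic. The image of $\mathcal Z$ is not all of $\mathbb C^*$, because $s\ge|\operatorname{Im}\kappa|$. Hence it is discrete in $\mathbb C^*$. □

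*Proof of Theorem 6.1.* If (6.1) fails, there are sequences $b$ with support in $\mathcal P(\alpha,c)$, $\|b\|_{\ell^p}=1$, and $\delta=\|Kb\|_{\ell^p}$ arbitrarily small. For $x\in\mathbb Z$ let
$$
F(x)=\max_n\frac{|b(n)|}{(1+|n-x|)^2},\qquad G(x)=\max_n\frac{|(Kb)_n|}{(1+|n-x|)^2}.
$$
Then $\|F\|_{\ell^p}\ge1/m$, and $\|G\|_{\ell^p}\le3\delta$ by Young's inequality. So $G(x)\le3m\delta F(x)$ for some $x$. Let $n_*$ attain the maximum in $F(x)$, and put $u=\sigma^{n_*}b/|b(n_*)|$. Then
$$
|u(0)|=1,\qquad|u(n)|\le(1+|n|)^2,\qquad|(Ku)_n|\le3m\delta(1+|n|)^2 .
$$
As $\delta\to0$, a subsequence converges pointwise to a nonzero element of $\mathcal N$ with support in $\mathcal P(\alpha,c)$. Theorem 4.1(a) shows that $\kappa\in\mathcal R$. □

The exceptional set cannot be dispensed with.

**Example 6.3.** Let $m=2$, $z_1=0$, $z_2=r>0$, and $\kappa r\in2\pi\mathbb N$. Then $\varphi_{z_2}=1$ at the fourth roots of unity. The indicator sequence $\chi$ of $4\mathbb Z$ therefore satisfies $T_{z_2}^*\chi=\chi$, which is the familiar periodicity of the Schrödinger evolution on a cycle of length four. So $[\chi,-\chi]$ is a bounded null sequence of total density $1/2$. Its truncations $b^N$ to $|n|\le N$ satisfy $\|b^N\|_{\ell^p}\to\infty$, whereas $\|Kb^N\|_{\ell^p}$ stays bounded by (3.2). Thus $K$ is injective on $\ell^2(4\mathbb Z)\times\ell^2(4\mathbb Z)$ but not bounded below there. The example also shows that $\ell^2$ cannot be replaced by $\ell^\infty$ in Theorem 4.1(b). ◇

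With $p=1$, the usual null space argument (cf. [2]) gives a counterpart of [6, Prop. 4.1] in which the weights take only two values and the sources may overlap. The prior knowledge of disjoint balls is replaced by that of index sets. We write $b_I$ for the restriction of $b$ to a pattern $I$.

**Corollary 6.4.** *Let $\kappa\notin\mathcal R$ and $\sum_jD^+(I_j)<1/(m-1)$. There are $W,C>0$ such that the weighted norm $\Psi(b)=\|b_I\|_{\ell^1}+W\|b_{I^c}\|_{\ell^1}$ has the following property. If $b,b^\dagger\in\ell^1\times\dots\times\ell^1$ satisfy $Kb=Kb^\dagger$ and $\Psi(b)\le\Psi(b^\dagger)$, then*
$$
\|b-b^\dagger\|_{\ell^1}\le C\|b^\dagger_{I^c}\|_{\ell^1}.
$$
*In particular, if $b^\dagger$ is supported in $I$, it is the unique minimizer of $\Psi$ subject to $Kb=Kb^\dagger$.*

*Proof.* Let $w=b-b^\dagger$. Since $Kw_I=-Kw_{I^c}$ and $K$ is bounded on $\ell^1$, (6.1) gives $\|w_I\|_{\ell^1}\le C_1\|w_{I^c}\|_{\ell^1}$. The triangle inequality and $\Psi(b)\le\Psi(b^\dagger)$ give
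$$
W\|w_{I^c}\|_{\ell^1}\le\|w_I\|_{\ell^1}+2W\|b^\dagger_{I^c}\|_{\ell^1}.
$$
The assertion follows with $W=2C_1$ and $C=4(1+C_1)$. □

**Example 6.5.** The $\ell^2$ solutions of the discrete Schrödinger equation $\dot u_n=i(u_{n+1}-2u_n+u_{n-1})$ satisfy $u(t)=e^{-2it}T_2u(0)$, where $T_2$ is taken at wave number $\kappa=t>0$. Let $Z_1,Z_2\subset\mathbb Z$ with $D^-(Z_1)+D^-(Z_2)>1$. Put $a=u(0)$, $z_1=0$, $z_2=2$, and $b=[1_{Z_1^c}a,\,-1_{Z_2^c}T_2a]$. Then $Kb=-1_{Z_1}a+T_2^*1_{Z_2}T_2a$.

By Corollary 4.5, for every $t>0$, a solution that vanishes on $Z_1$ at time $0$ and on $Z_2$ at time $t$ is zero. By Theorem 6.1, for all $t>0$ outside a countable set that does not depend on $Z_1$ and $Z_2$,
$$
\|u(0)\|_{\ell^2}\le C\bigl(\|u(0)\|_{\ell^2(Z_1)}+\|u(t)\|_{\ell^2(Z_2)}\bigr).
$$
By Theorem 5.2, both conclusions fail for every $t>0$ if instead $D^+(Z_1)+D^+(Z_2)<1$. ◇

## Conclusions

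The finite basis injectivity of the planar far field splitting dictionary extends to all index sets of total upper Beurling density less than $1/(m-1)$, and no larger constant works for all configurations of $m$ points. For two points, the threshold separates uniqueness from infinite dimensional non-uniqueness for all index sets that have a uniform density. Below the threshold, splitting is Lipschitz stable outside a countable set of wave numbers.

Several questions remain open. The constant in (6.1) comes from a compactness argument, so it does not replace the explicit bounds of [7] for small finite index sets. For a fixed configuration of three or more points, we do not know whether the geometric condition (2.5) is optimal. We also do not know whether Beurling densities can be replaced by natural densities in (4.1).
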